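\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,fullpage}
\newcommand{\N}{\mathbb{N}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}
\newcommand{\rs}{\mathord{\upharpoonright}}
\newcommand{\KO}{\mathcal{O}}
\DeclareMathOperator{\cl}{cl}
\let\ge=\geqslant
\let\le=\leqslant
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Limit complexities and higher randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vereshchagin~\cite{ver} showed that $\limsup_n C(x|n)=C^{\mathbf 0'}(x)+O(1)$. Bienvenu, Muchnik, Shen and Vereshchagin~\cite{bmsv} connected this formula with an effective Fatou lemma and with the criteria of $2$-randomness. We replace the large number $n$ by a fast-growing oracle $f\colon\N\to\N$. The main notions of higher randomness then turn out to be limits of the ordinary ones.

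The $\limsup$ of $C^f(x)$ equals, up to $O(1)$, the higher complexity $\hC(x)$, defined by $\Pi^1_1$ decompressors. A sequence is $\Pi^1_1$-random if and only if it is Martin-L\"of random relative to arbitrarily fast-growing functions. It is $\Delta^1_1$-random (the notion suggested by Martin-L\"of in 1970~\cite{ml}) if and only if it is computably random relative to arbitrarily fast-growing functions, and the same holds with Schnorr randomness. The Turing jump becomes the hyperjump: for every finite $m$, the limit of $(m+1)$-randomness is $\Pi^1_1$-randomness relative to the $m$th hyperjump.

We then find the higher version of the theorem of Miller~\cite{miller} and Nies, Stephan and Terwijn~\cite{nst} on sequences with infinitely many incompressible prefixes. A sequence $X$ is $\Pi^1_1$-random if and only if
$$
\liminf_k\,\liminf_j\,\liminf_n\,\bigl[\,n-\hC(X\rs n\mid k,j)\,\bigr]<\infty .
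$$
Three limits are needed here. One limit and two limits give two different, strictly weaker notions, and any larger finite number of limits gives $\Pi^1_1$-randomness again.
\end{abstract}

%=========================================
\section{Plain and prefix complexity}
\label{sec:complexity}
%=========================================

Letters $x,y$ usually stand for binary strings and $X,Z$ for infinite binary sequences; $X\rs n$ is the $n$-bit prefix of $X$. Finite sequences of natural numbers are called \emph{nodes}. The empty sequence is $\Lambda$, and the \emph{children} of a node $\tau$ are the nodes $\tau n$, $n\in\N$. By $C^f$ and $K^f$ we mean plain and prefix complexity with oracle $f\colon\N\to\N$, defined by fixed universal oracle machines. A node $\tau$ may also serve as an oracle; a query outside $\tau$ then makes the computation diverge.

Order the functions pointwise. A property holds for \emph{all sufficiently fast} $f$ if there is a function $g$ such that it holds for all $f\ge g$. It holds for \emph{arbitrarily fast} $f$ if for every $g$ it holds for some $f\ge g$. No computability assumptions are made about $f$ and $g$. Accordingly,
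$$
\limsup_f a(f)=\inf_g\,\sup_{f\ge g}a(f).
$$
It is known from the work of Jockusch~\cite{jockusch} and Solovay~\cite{solovay} that the sets computable from all sufficiently fast functions are exactly the hyperarithmetic ($\Delta^1_1$) sets. We ask what these functions can compress, and which sequences they can make non-random.

The answer uses the higher complexities $\hC$ and $\hK$; see Hjorth and Nies~\cite{hn} and the survey by Monin~\cite{monin}. They are defined like $C$ and $K$, except that the graph of a decompressor is required to be $\Pi^1_1$ rather than enumerable. We recall the standard facts that we need first (see~\cite{sacks} and \cite[Chapter~9]{nies}).
\begin{itemize}
\item A relation is $\Pi^1_1$ if and only if it says that some tree of nodes, computable from the arguments, has no infinite path. Such relations are closed under number quantifiers.
\item \emph{Uniformization}: every $\Pi^1_1$ subset of $\N\times\N$ contains the graph of a $\Pi^1_1$ partial function with the same domain. A total $\Pi^1_1$ function is hyperarithmetic.
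\item The elements of a uniformly $\Pi^1_1$ family of finite sets $E_y$ can be numbered in the order of their appearance, so that the partial function $(y,i)\mapsto(\text{the $i$th element of }E_y)$ is $\Pi^1_1$.
\item \emph{Higher Kraft--Chaitin theorem}~\cite{hn}: if $R$ is a $\Pi^1_1$ set of pairs and $\sum_{(x,k)\in R}2^{-k}<\infty$, then $\hK(x)\le k+O(1)$ for $(x,k)\in R$.
\end{itemize}

\begin{theorem}\label{complexity}
For all strings $x$,
$$
\limsup_f C^f(x)=\hC(x)+O(1),\qquad \limsup_f K^f(x)=\hK(x)+O(1).
$$
\end{theorem}

The proof rests on two known observations. Write $f_j$ for the function $i\mapsto f(\langle j,i\rangle)$, where $\langle\cdot,\cdot\rangle$ is a computable pairing bijection.

\begin{lemma}\label{enumerate}
For every $\Pi^1_1$ set $E\subseteq\N$ there is one machine that enumerates $E$ with all sufficiently fast oracles.
\end{lemma}

\begin{proof}
Let $T_j$ be a computable tree that has no infinite path if and only if $j\in E$. The machine prints $j$ when it discovers that $T_j$ has no infinite path bounded by $f_j$. By K\"onig's lemma this event is enumerable with oracle $f$. Choose $g$ so that $g_j$ is a path in $T_j$ for each $j\notin E$. Then the machine is correct for all $f\ge g$.
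\end{proof}

The second observation is a form of the rank analysis used for Hechler and Laver forcing (cf.~\cite{bd}). For a set $B$ of nodes, let $\cl(B)$ be the least set that contains $B$ and contains a node whenever it contains all but finitely many of its children. It is obtained by applying this rule transfinitely many times. The \emph{rank} of a node is the step at which it appears; elements of $B$ have rank $0$. Call $B$ \emph{large} if $\Lambda\in\cl(B)$. For arithmetical $B$ this is a $\Pi^1_1$ condition: it says that $\Lambda$ belongs to every superset of $B$ closed under the rule.

\begin{lemma}\label{large}
If all sufficiently fast functions have a prefix in $B$, then $B$ is large. For any finitely many large sets there is a function that has a prefix in each of them.
\end{lemma}

\begin{proof}
A node outside $\cl(B)$ has infinitely many children outside $\cl(B)$. So if $B$ is not large, we can build, term by term, an arbitrarily fast function with no prefix in $B$. For the second claim, note that almost all children of a node of positive rank have smaller rank. Starting at $\Lambda$, append each time a number large enough to decrease the ranks for all the sets not yet met. This process terminates.
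\end{proof}

\begin{proof}[Proof of Theorem~\ref{complexity}]
Apply Lemma~\ref{enumerate} to the graph of an optimal $\Pi^1_1$ decompressor. Let the resulting machine skip every pair that would make the decompressor multi-valued (or, in the prefix case, not prefix-free). We get one oracle decompressor that coincides with the given one for all sufficiently fast oracles. This proves both inequalities ``$\le$''.

Conversely, let $E_k$ be the set of all $x$ such that $\{\tau\mid C^\tau(x)<k\}$ is large. This set is $\Pi^1_1$ uniformly in $k$. By Lemma~\ref{large} it contains every $x$ with $\limsup_f C^f(x)<k$. By the same lemma, any finitely many elements of $E_k$ have complexity less than $k$ relative to a single oracle, so $|E_k|<2^k$. An element of $E_k$ is determined by its number written with exactly $k$ bits. Hence $\hC(x)\le k+O(1)$ for $x\in E_k$.

For prefix complexity, let $R$ consist of the pairs $(x,k)$ such that $\{\tau\mid K^\tau(x)\le k\}$ is large. Any finitely many of these inequalities hold for a single oracle, so $\sum_{(x,k)\in R}2^{-k}\le2$. It remains to apply the higher Kraft--Chaitin theorem.
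\end{proof}

As in~\cite{bmsv}, the proof saves a quantifier. The set $\{x\mid\limsup_f C^f(x)<k\}$ is $\Sigma^1_2$ by its definition, and we have covered it by a $\Pi^1_1$ set that obeys the same bound on size.

%=========================================
\section{Sets of small measure}
\label{sec:measure}
%=========================================

Let $\mu$ be the uniform measure on the Cantor space, and let $[x]$ be the interval of all sequences that extend $x$. The effective Fatou lemma for open sets is the following theorem of Conidis~\cite{conidis}; a short proof due to Bauwens is given in~\cite{bmsv}.
\begin{quote}
\emph{If $U_n$ are uniformly effectively open sets of measure at most $\varepsilon$, where $\varepsilon<\varepsilon'$ are rational, then one can effectively find a $\mathbf 0'$-effectively open set of measure at most $\varepsilon'$ that contains $\liminf_n U_n$.}
\end{quote}
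Consider now a \emph{uniform family} of open sets $U^f$: one machine, given any oracle $f$, enumerates intervals whose union is $U^f$. Let
$$
\liminf_f U^f=\bigcup_g\bigcap_{f\ge g}U^f .
$$
Both the union and the intersection are uncountable, so even a non-effective bound for the measure needs a proof. It turns out that these sets and the $\Pi^1_1$ sets cover each other.

\begin{theorem}\label{fatou}
Let $\varepsilon>0$ be rational.

\textup{(a)} If $U^f$ is a uniform family and $\mu(U^f)\le\varepsilon$ for all $f$, then $\liminf_f U^f$ is contained in a $\Pi^1_1$ set of measure at most $\varepsilon$.

\textup{(b)} If $P$ is a $\Pi^1_1$ set and $\mu(P)<\varepsilon$, then there is a uniform family such that $\mu(U^f)\le\varepsilon$ for all $f$, and $P\subseteq U^f$ for all sufficiently fast $f$.

In both cases an index of the new object can be computed from $\varepsilon$ and an index of the given one.
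\end{theorem}

\begin{proof}
(a) Let $U^\tau$ be the union of the intervals enumerated with oracle $\tau$. Put
$$
B_X=\{\tau\mid X\in U^\tau\},\qquad V=\{X\mid B_X\text{ is large}\}.
$$
The set $V$ is $\Pi^1_1$, and it contains $\liminf_f U^f$ by Lemma~\ref{large}. To estimate its measure, define Borel sets $V_\tau^\alpha$ for all countable ordinals $\alpha$:
$$
V^0_\tau=U^\tau,\qquad V^{\alpha+1}_\tau=\liminf_n V^\alpha_{\tau n},\qquad
V^\lambda_\tau=\bigcup_{\alpha<\lambda}V^\alpha_\tau\quad\text{for limit }\lambda.
$$
Since $U^\tau\subseteq U^{\tau n}$, induction shows that these sets increase with $\alpha$. All of them have measure at most $\varepsilon$: use the classical Fatou lemma at successor steps and continuity of measure at limit steps.

A nondecreasing sequence of reals indexed by all countable ordinals is eventually constant. There are countably many nodes, so for some countable $\alpha$ the set $N=\bigcup_\tau(V^{\alpha+1}_\tau\setminus V^\alpha_\tau)$ is null. If $X\notin N$, the set $\{\tau\mid X\in V^\alpha_\tau\}$ contains $B_X$ and is closed under our rule, so it contains $\cl(B_X)$. Thus $V\subseteq V^\alpha_\Lambda\cup N$, and $\mu(V)\le\varepsilon$.

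(b) Let $T^X$ be a tree, computable from $X$, that has no infinite path if and only if $X\in P$. The sets
$$
W^f=\{X\mid T^X\text{ has no infinite path bounded by }f\}
$$
form a uniform family of open sets. They contain $P$ and decrease as $f$ increases.

The classical capacitability argument gives $g$ with $\mu(W^g)<\varepsilon$. Namely, fix $\varepsilon'$ with $\mu(P)<\varepsilon'<\varepsilon$. Let $S_\tau$ be the set of all $X$ such that $T^X$ has an infinite path whose first $|\tau|$ terms are bounded by the terms of $\tau$. These sets are analytic, hence measurable, and $S_\tau$ is the increasing union of the sets $S_{\tau n}$. So we can choose $g(0),g(1),\ldots$ keeping $\mu(S_{g\rs i})>1-\varepsilon'$. By K\"onig's lemma $\bigcap_i S_{g\rs i}$ is disjoint from $W^g$, whence $\mu(W^g)\le\varepsilon'$.

To get $U^f$, enumerate $W^f$ and stop if the measure is about to exceed $\varepsilon$. For $f\ge g$ this never happens.
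\end{proof}

Part (a) is related to the theorem that Laver forcing preserves outer measure (Judah and Shelah~\cite{js}; see also Pawlikowski~\cite{pawlikowski}). Here we also need to know the complexity of the cover.

%=========================================
\section{Martin-L\"of randomness in the limit}
\label{sec:ml}
%=========================================

There are three basic notions of higher randomness. A sequence is \emph{$\Delta^1_1$-random} if it belongs to no $\Delta^1_1$ null set~\cite{ml}. It is \emph{$\Pi^1_1$-Martin-L\"of random} if $\hK(x)\ge|x|-O(1)$ for its prefixes $x$. Equivalently~\cite{hn}, it passes all Martin-L\"of tests made of \emph{higher effectively open} sets, that is, of unions of $\Pi^1_1$ families of intervals. Finally, it is \emph{$\Pi^1_1$-random} if it belongs to no $\Pi^1_1$ null set. There is a largest such null set (Kechris~\cite{kechris}; Hjorth and Nies~\cite{hn}). Each of the three notions is strictly stronger than the preceding one~\cite{hn,cny}.

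The second notion is the literal translation of Martin-L\"of randomness to the higher setting. The limit of Martin-L\"of randomness, however, is the third one.

\begin{theorem}\label{main}
A sequence is $\Pi^1_1$-random if and only if it is Martin-L\"of random relative to arbitrarily fast functions. Moreover, there is one function $g$ such that every sequence that is Martin-L\"of random relative to some $f\ge g$ is $\Pi^1_1$-random.
\end{theorem}

\begin{proof}
Let $U^f_c$ be the set of sequences that have a prefix $x$ with $K^f(x)<|x|-c$. These sets have measure at most $2^{-c}$ and form a universal Martin-L\"of test relative to $f$. Theorem~\ref{fatou}(a) covers $\liminf_f U^f_c$ by a $\Pi^1_1$ set $V_c$ of measure at most $2^{-c}$, uniformly in $c$. A $\Pi^1_1$-random sequence $X$ is outside the $\Pi^1_1$ null set $\bigcap_c V_c$. Hence there is $c$ such that $X\notin U^f_c$ for arbitrarily fast $f$.

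Conversely, let $P$ be the largest $\Pi^1_1$ null set. Theorem~\ref{fatou}(b) gives, uniformly in $c$, families $W_c^f$ of measure at most $2^{-c}$, and functions $g_c$ such that $P\subseteq W^f_c$ for $f\ge g_c$. For every $f$ the sets $W_c^{f_c}$, $c=0,1,\ldots$, form a Martin-L\"of test relative to $f$. Let $g(\langle c,i\rangle)=g_c(i)$. If $f\ge g$, this test covers $P$.
\end{proof}

So there is a threshold: a sequence that is random relative to one function above $g$ is random relative to functions above any given bound.

\medskip
\textbf{Remark.} Compare two conditions, in which $x$ ranges over the prefixes of $X$:
\begin{align*}
&\exists c\ \ \forall x\ \ \forall g\ \ \exists f\ge g\quad K^f(x)\ge|x|-c,\\
&\exists c\ \ \forall g\ \ \exists f\ge g\ \ \forall x\quad K^f(x)\ge|x|-c.
\end{align*}
By Theorem~\ref{complexity} the first defines $\Pi^1_1$-Martin-L\"of randomness. By the proof just given the second defines $\Pi^1_1$-randomness. The two notions thus differ only in the order of quantifiers. It also follows that the cover in Theorem~\ref{fatou}(a) cannot be made higher effectively open in a uniform way, even with measure $2\varepsilon$, in contrast with Conidis' theorem.

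%=========================================
\section{Computable and Schnorr randomness in the limit}
\label{sec:schnorr}
%=========================================

A \emph{martingale} is a nonnegative function on strings such that $2M(x)=M(x0)+M(x1)$. A sequence is \emph{computably random} if every computable martingale is bounded on its prefixes. It is \emph{Schnorr random} if it passes all Martin-L\"of tests whose levels have uniformly computable measures. The first property implies the second (see~\cite{dh}). In the limit both give Martin-L\"of's notion of 1970.

\begin{theorem}\label{delta}
The following properties of a sequence $X$ are equivalent:

\textup{(a)} $X$ is $\Delta^1_1$-random;

\textup{(b)} $X$ is computably random relative to arbitrarily fast functions;

\textup{(c)} $X$ is Schnorr random relative to arbitrarily fast functions.
\end{theorem}

We use one more standard fact, \emph{effective regularity}~\cite{sacks,nies}. The measure of a $\Delta^1_1$ set is a hyperarithmetic real. For every rational $\delta>0$, the set is contained in a hyperarithmetic union of intervals whose measure is larger by less than $\delta$. Both statements are uniform in $\delta$ and in a code of the set.

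\begin{proof}
Clearly (b) implies (c). By regularity, a $\Delta^1_1$ null set is covered by a Schnorr test relative to some hyperarithmetic oracle. By Lemma~\ref{enumerate}, applied to this oracle and its complement, all sufficiently fast functions compute it. So (c) implies (a).

Assume (a) and fix $g$. We construct $f\ge g$ relative to which $X$ is computably random. The argument of Section~\ref{sec:ml} is not available, since $X$ may belong to $\Pi^1_1$ null sets. Instead we choose the values of $f$ one at a time, and each choice will use only a $\Delta^1_1$ null set.

\medskip
\emph{Fatou's lemma for martingales.}
Write $\overline M(Z)=\lim_m M(Z\rs m)$; this limit exists and is finite almost everywhere. Let a hyperarithmetic sequence of martingales $M_n$ converge pointwise to $M$. We claim that all the limits $\overline M_n(X)$ and $\overline M(X)$ exist, are finite, and satisfy
\begin{equation}\label{eq:fatou}
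\liminf_n \overline M_n(X)\le\overline M(X).
\end{equation}
Indeed, let $\psi=\liminf_n\overline M_n$. Two applications of Fatou's lemma give
$$
\int_{[x]}\psi\,d\mu\le\liminf_n\int_{[x]}\overline M_n\,d\mu\le\liminf_n 2^{-|x|}M_n(x)=2^{-|x|}M(x).
$$
For almost all $Z$, the averages of $\psi$ over $[Z\rs m]$ converge to $\psi(Z)$. So $\psi\le\overline M$ almost everywhere. The set of sequences for which our claim fails is therefore null. It is also $\Delta^1_1$, so it does not contain $X$.

\medskip
\emph{The machines to be defeated.}
By the usual savings trick~\cite{dh}, it is enough to consider rational-valued martingales such that $M(\Lambda)=1$ and $M(y)\ge M(x)-2$ whenever $y$ extends $x$. Call martingales with these two properties \emph{cautious}. Let $B_{e,k}$ be the set of nodes $\tau$ such that the $e$th machine with oracle $\tau$ computes rational values $M_e^\tau(x)$ for all $|x|\le k$, and these values satisfy the requirements for a cautious martingale up to length $k$.

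Round the values down to multiples of $2^{-k}$. They do not exceed $2^k$, so we get one of finitely many tables $v$. This splits $B_{e,k}$ into finitely many enumerable sets $B_{e,k,v}$, each closed under extension.

\medskip
\emph{Reservoirs.}
We use a hyperarithmetic variant of the Galvin--Prikry method~\cite{gp}. A \emph{reservoir} is an infinite hyperarithmetic set $A\subseteq\N$. Define $\cl_A(B)$ like $\cl(B)$, with the rule ``add $\tau$ if $\tau n$ is present for almost all $n\in A$''. The relation $\tau\in\cl_A(B_{e,k,v})$ is $\Pi^1_1$. It remains true when $A$ is replaced by an \emph{almost subset}, that is, by an infinite set with only finitely many elements outside $A$. We need the following fusion principle.
\begin{quote}
Let $R(i,n,A')$ be a $\Pi^1_1$ relation preserved under passing to almost subsets of $A'$. Suppose that for every $i$ and every reservoir $A'\subseteq A$ there are $n\in A'$ and a reservoir $A''\subseteq A'$ with $R(i,n,A'')$. Then there is a reservoir $A^*=\{n_0<n_1<\ldots\}\subseteq A$ such that $R(i,n_i,A^*)$ holds for all $i$.
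\end{quote}
To prove it, start with $A_0=A$. Choose $n_i\in A_i$ and a reservoir $A_{i+1}\subseteq A_i\setminus[0,n_i]$ with $R(i,n_i,A_{i+1})$. By uniformization these choices can be made by a $\Pi^1_1$ function acting on codes of hyperarithmetic sets. Then $i\mapsto n_i$ is a total $\Pi^1_1$ function, hence hyperarithmetic. Its range is an almost subset of every $A_i$, as required.

Say that $(\tau,A)$ \emph{accepts} $e$ if for every $k$ there is $v$ with $\tau\in\cl_A(B_{e,k,v})$. Say that $(\tau,A)$ \emph{rejects} $(e,k)$ if $\tau\notin\cl_{A'}(B_{e,k,v})$ for all $v$ and all reservoirs $A'\subseteq A$. Both properties are preserved when $A$ shrinks. Given $\tau$, $A$ and $e$, we can achieve each of the following by shrinking $A$.
\begin{enumerate}
\item[(i)] The pair $(\tau,A)$ accepts $e$ or rejects $(e,k)$ for some $k$.
\item[(ii)] If $(\tau,A)$ rejected a given $(e,k)$, then $(\tau n,A)$ rejects $(e,k)$ for all $n\in A$.
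\item[(iii)] Either $(\tau n,A)$ accepts $e$ for all $n\in A$, or no pair $(\tau n,A')$ with $n\in A$ and a reservoir $A'\subseteq A$ accepts $e$.
\end{enumerate}
For (i), suppose that no smaller reservoir gives a rejection. Then fusion applies to the relation ``$\exists v\ \tau\in\cl_{A'}(B_{e,i,v})$'' and gives acceptance. For (iii), suppose that no smaller reservoir gives the second alternative. Then fusion applies to ``$(\tau n,A')$ accepts $e$'' and gives the first one. For (ii), treat the finitely many tables $v$ in turn. If no smaller reservoir works for $v$, fusion gives $A^*$ such that $\tau n\in\cl_{A^*}(B_{e,k,v})$ for all $n\in A^*$. Then $\tau\in\cl_{A^*}(B_{e,k,v})$, which contradicts rejection.

\medskip
\emph{Limit martingales.}
Let $(\tau,A)$ accept $e$. If $\tau$ lies in the $A$-closures of two sets closed under extension, then these sets have a common node: decrease the ranks as in Lemma~\ref{large}. Hence for each $k$ the table $v_k$ with $\tau\in\cl_A(B_{e,k,v_k})$ is unique. For the same reason, when $|x|\le k\le l$, the numbers $v_k(x)$ and $v_l(x)$ are roundings of one number. So the tables converge to a cautious real-valued martingale $M_{e,\tau}$ with
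$$
v_k(x)\le M_{e,\tau}(x)\le v_k(x)+2^{-k}\qquad(|x|\le k).
$$
This martingale does not change when $A$ shrinks. It is hyperarithmetic, because $k\mapsto v_k$ is a total $\Pi^1_1$ function. If $\tau$ itself belongs to $B_{e,k}$, then
\begin{equation}\label{eq:actual}
M_e^\tau(x)\le M_{e,\tau}(x)+1\qquad(|x|\le k).
\end{equation}
Suppose also that $(\tau n,A)$ accepts $e$ for all $n\in A$. Then the whole sequence $(M_{e,\tau n})_{n\in A}$ is hyperarithmetic, for the same reason. It converges pointwise to $M_{e,\tau}$: for each $k$, almost all $n\in A$ satisfy $\tau n\in\cl_A(B_{e,k,v_k})$.

\medskip
\emph{The construction.}
Before step $i$ we have a node $\tau=f\rs i$ and a reservoir $A$; initially $A=\N$. Every $e<i$ is either \emph{retired} or \emph{active}. For a retired $e$, the pair $(\tau,A)$ rejects $(e,k_e)$, where $k_e$ was fixed at retirement. For an active $e$, the pair accepts $e$, and $e$ has a fixed rational weight $w_e>0$. We maintain the inequality
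\begin{equation}\label{eq:invariant}
\sum_{e\text{ active}}w_e\,\overline M_{e,\tau}(X)<1 .
\end{equation}

At step $i$, first apply (i) to $e=i$. In the case of rejection, retire $i$. Otherwise make $i$ active, with a weight small enough to keep~\eqref{eq:invariant}.

Next apply (ii) to all retired indices and (iii) to all active ones. Let $I$ be the set of active indices for which the first alternative of (iii) holds. The martingales $\sum_{e\in I}w_eM_{e,\tau n}$, $n\in A$, converge to $\sum_{e\in I}w_eM_{e,\tau}$. By~\eqref{eq:fatou} and~\eqref{eq:invariant} there is $n\in A$ such that $n\ge g(i)$ and $\sum_{e\in I}w_e\overline M_{e,\tau n}(X)<1$. Put $f(i)=n$.

Finally, apply (i) at the node $\tau n$ to every active $e\notin I$. Acceptance is impossible, so we get a rejection and retire $e$. This completes the step.

If $e$ is ever retired, then no prefix of $f$ belongs to $B_{e,k_e}$. So the $e$th machine with oracle $f$ does not compute a cautious martingale. Suppose that $e$ stays active forever and $M_e^f$ is a cautious martingale. Given a prefix $x$ of $X$, take a prefix $\tau\in B_{e,|x|}$ of $f$ that is longer than $e$. By~\eqref{eq:actual}, cautiousness and~\eqref{eq:invariant},
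$$
M_e^f(x)\le M_{e,\tau}(x)+1\le\overline M_{e,\tau}(X)+3<1/w_e+3 .
$$
Thus $X$ is computably random relative to $f$.
\end{proof}

%=========================================
\section{Jumps and hyperjumps}
\label{sec:jumps}
%=========================================

A sequence is $(m+1)$-random relative to $f$ if it is Martin-L\"of random relative to the $m$th Turing jump $f^{(m)}$. The \emph{hyperjump} $\KO^Z$ is a complete $\Pi^1_1$ set relative to $Z$. Let $\KO_0=\varnothing$ and $\KO_{m+1}=\KO^{\KO_m}$, so that $\KO_1$ is Kleene's $\KO$. We write $\hC^Z$ for the complexity defined by decompressors that are $\Pi^1_1$ relative to $Z$.

\begin{theorem}\label{jumps}
Let $m\ge0$ be an integer. A sequence is $(m+1)$-random relative to arbitrarily fast functions if and only if it is $\Pi^1_1$-random relative to $\KO_m$. Also,
$$
\limsup_f C^{f^{(m)}}(x)=\hC^{\KO_m}(x)+O(1),
$$
where the constant may depend on $m$.
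\end{theorem}

\begin{proof}
Theorems~\ref{complexity} and~\ref{main}, relativized to $\KO_m$, give both statements with the oracle $f\oplus\KO_m$ in place of $f^{(m)}$. So it suffices to prove two claims, with reductions that do not depend on $f$:
\begin{itemize}
\item for all sufficiently fast $f$, the oracle $f^{(m)}$ computes $f\oplus\KO_m$;
\item for every $f$ there is $h\ge f$ such that $f\oplus\KO_m$ computes $h^{(m)}$.
\end{itemize}
By the relativized Lemma~\ref{enumerate}, $(f\oplus\KO_j)'$ computes $f\oplus\KO_{j+1}$ for all sufficiently fast $f$. The first claim follows by induction.

For the second, we show that for all $f$ and $Z$ there is $h\ge f$ such that $f\oplus\KO^Z$ computes $(h\oplus Z)'$, uniformly. Applying this in turn to $Z=\KO_{m-1},\ldots,\KO_0$, each time to the function just obtained, we get the claim. The argument combines Friedberg's jump inversion with the ranks of~\cite{bd}.

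Let $H_e$ be the set of nodes $\tau$ such that the $e$th machine halts with oracles $\tau$ and $Z$. Let $R_e$ be the least superset of $H_e$ that contains a node whenever it contains \emph{infinitely many} of its children. The sets $R_e$ are uniformly $\Pi^1_1$ relative to $Z$, hence decidable with oracle $\KO^Z$. A node in $R_e\setminus H_e$ has infinitely many children of smaller rank. A node outside $R_e$ has only finitely many children in $R_e$.

We build $h\ge f$ by finite extensions. We also keep a finite set $I$, initially empty, such that the current node is outside $R_i$ for all $i\in I$. At step $e$, if the current node is outside $R_e$, add $e$ to $I$. Otherwise search for an extension that belongs to $H_e$, is outside $R_i$ for $i\in I$, and is termwise at least $f$. It exists: we can keep decreasing the rank, since the other requirements exclude only finitely many children each time. In both cases, finish the step by appending one more term, keeping the node termwise at least $f$ and outside $R_i$ for $i\in I$.

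The construction is computable with oracle $f\oplus\KO^Z$. The $e$th machine halts with oracle $h\oplus Z$ if and only if $e$ was not added to $I$ at step $e$.
\end{proof}

For $m=1$ this gives a criterion that mentions only the ordinary conditional complexity of finite strings.

\begin{theorem}\label{sparse}
A sequence $X$ is $\Pi^1_1$-random relative to $\KO$ if and only if there are arbitrarily fast increasing sequences $n_0<n_1<\ldots$ such that
$$
C(X\rs n_i\mid n_0,\ldots,n_{i-1})\ge n_i-c
$$
for some $c$ and infinitely many $i$.
\end{theorem}

\begin{proof}
Every function computes an increasing upper bound for itself. By Theorem~\ref{jumps} it is therefore enough to check that, for an increasing $f\colon i\mapsto n_i$, the displayed condition means that $X$ is random relative to $f'$. We follow the proof of the unrelativized criterion in~\cite{bmsv}.

The sets $\{Z\mid C(Z\rs n_i\mid n_0,\ldots,n_{i-1})<n_i-c\}$ are uniformly effectively open relative to $f$ and have measure at most $2^{-c}$. If the condition fails, then $X$ belongs to their $\liminf$ for every $c$. By Conidis' theorem relative to $f$, the sequence $X$ is not random relative to $f'$.

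Conversely, suppose that $X$ is not random relative to $f'$. Let $J_i$ be the set of machines that halt within $i$ steps with oracle $f\rs i$; these sets converge to $f'$. Fix $c$. Some prefix $x$ of $X$ satisfies $K^{f'}(x)<|x|-c$, hence $K^{J_i}(x)<|x|-c$ for all large $i$. At most $2^{n_i-c}$ strings of length $n_i$ have a prefix with the latter property. Given $f\rs i$, such a string is described by a self-delimiting code of $c$, followed by its $(n_i-c)$-bit number in the enumeration; the length of this description determines $n_i$. So $n_i-C(X\rs n_i\mid f\rs i)\ge c-2\log c-O(1)$ for all large $i$. Since $c$ is arbitrary, the condition fails.
\end{proof}

%=========================================
\section{Incompressible prefixes}
\label{sec:prefixes}
%=========================================

By~\cite{miller,nst}, a sequence $X$ is $2$-random if and only if $\liminf_n[n-C(X\rs n)]$ is finite. It is natural to ask whether the same condition with $\hC$ characterizes $\Pi^1_1$-randomness (cf.\ the open questions in~\cite{monin}). More generally, for $r\ge1$ let
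$$
d_r(X)=\liminf_{n_1\to\infty}\ \ldots\ \liminf_{n_r\to\infty}\ \bigl[\,n_r-\hC(X\rs n_r\mid n_1,\ldots,n_{r-1})\,\bigr].
$$
The expression in brackets is an integer bounded from below by a constant. A condition can be ignored, so $d_{r+1}(X)\ge d_r(X)-O(1)$.

In the ordinary theory each new limit adds a jump, and iterated limits run through all the classes of $n$-random sequences; see Downey, Liu, Ng and Turetsky~\cite{dlnt}. In the higher theory the process stops at the third step.

\begin{theorem}\label{three}
Let $r\ge3$. A sequence $X$ is $\Pi^1_1$-random if and only if $d_r(X)<\infty$.
\end{theorem}

Let $\omega_1^Z$ be the least ordinal not computable with oracle $Z$, and let $\ck$ be the least non-computable ordinal. We use the following known facts.
\begin{itemize}
\item Almost all $Z$ satisfy $\omega_1^Z=\ck$ (Sacks, see~\cite{sacks}).
\item A sequence $X$ is $\Pi^1_1$-random if and only if it is $\Delta^1_1$-random and $\omega_1^X=\ck$ (see~\cite{cny}).
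\item The notations for computable ordinals form a $\Pi^1_1$ set. The statement that a given $Z$-computable tree or linear order is well-founded of rank less than $\alpha$ is $\Delta^1_1$, uniformly in a notation for $\alpha$~\cite{sacks}.
\end{itemize}

Greenberg and Monin~\cite{gm} showed that every sequence that is not $\Pi^1_1$-random belongs to a null set of the form $\bigcap\bigcup\bigcap W$, with uniformly higher effectively open sets $W$. To compress prefixes we need a cover in which the open sets themselves are small. The next lemma provides it. (Countable closures of approximations, which appear in its proof, are also used in~\cite{bgm}.)

\begin{lemma}\label{cover}
If $X$ is not $\Pi^1_1$-random, then there are uniformly higher effectively open sets $W_{k,j}$ and reals $\varepsilon_k\to0$ such that $\mu(W_{k,j})\le\varepsilon_k$ for all $k,j$, and $X\in\liminf_j W_{k,j}$ for every $k$.
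\end{lemma}

\begin{proof}
If $X$ is not $\Delta^1_1$-random, use effective regularity. Otherwise $\omega_1^X>\ck$, so some machine with oracle $X$ computes a well-ordering of $\N$ of type $\ck$. For a computable ordinal $\alpha$, let $P_j^\alpha$ be the set of oracles $Z$ for which this machine computes a linear order on $\N$ such that, for each $i\le j$, the predecessors of $i$ are well-ordered in type less than $\alpha$. These sets are uniformly $\Delta^1_1$. They increase with $\alpha$ and decrease with $j$. Put
$$
P_j=\bigcup_{\alpha<\ck}P_j^\alpha,\qquad G=\bigcap_jP_j,\qquad G^\alpha=\bigcap_jP_j^\alpha .
$$
The difference $G\setminus\bigcup_\alpha G^\alpha$ consists of the oracles for which the order has type exactly $\ck$. It contains $X$, and it is null by Sacks' theorem. Hence $\mu(G)=\sup_\alpha\mu(G^\alpha)$.

Let $T_k$ be the finite set of all integers $\lfloor2^k\mu(G^\alpha)\rfloor$, $\alpha<\ck$. We claim that $2^{-k}|T_k|\to0$. The numbers $\mu(G^\alpha)$ form a nondecreasing sequence indexed by a countable ordinal. Every point of its closure is a term of the sequence or the supremum of an initial segment. So the closure is a countable compact set, and the measure of its $2^{-k}$-neighbourhood tends to $0$. This neighbourhood contains the $|T_k|$ disjoint intervals $[t2^{-k},(t+1)2^{-k})$, $t\in T_k$, which proves the claim.

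By uniformization, some $\Pi^1_1$ partial function assigns to each pair $(k,t)$ with $t\in T_k$ a notation for an ordinal $\alpha(k,t)$ such that $\lfloor2^k\mu(G^{\alpha(k,t)})\rfloor=t$. Given $k$ and $j$, consider all pairs $(t,b)$ such that $t\in T_k$, the number $b$ is a notation for some ordinal $\beta$, and the set
$$
P_j^\beta\setminus G^{\alpha(k,t)}
$$
has measure less than $2^{1-k}$. This is a $\Pi^1_1$ condition on $(k,j,t,b)$. For a fixed $t$ these sets form a countable chain, so their union has measure at most $2^{1-k}$. Using effective regularity, enlarge each of them to an open set, adding measure at most $2^{-k-\langle t,b\rangle-1}$. Let $W_{k,j}$ be the union of these open sets. Then
$$
\mu(W_{k,j})\le\varepsilon_k:=(2|T_k|+1)\,2^{-k}\to0 .
$$

Now fix $k$ and take $t=\max T_k$. Then $\mu(G\setminus G^{\alpha(k,t)})\le2^{-k}$. Since $P_j$ decreases to $G$, we have $\mu(P_j\setminus G^{\alpha(k,t)})<2^{1-k}$ for all large $j$. For such $j$ every $\beta$ is admitted. The sequence $X$ belongs to some $P_j^\beta$ and does not belong to $G^{\alpha(k,t)}$, so $X\in W_{k,j}$.
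\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
The set $\{Z\mid d_r(Z)>c\}$ is the iterated $\liminf$ of the sets
$$
\{Z\mid\hC(Z\rs n_r\mid n_1,\ldots,n_{r-1})<n_r-c\}.
$$
So it is $\Pi^1_1$ uniformly in $c$, and has measure at most $2^{-c}$ by Fatou's lemma. Hence $\{Z\mid d_r(Z)=\infty\}$ is a $\Pi^1_1$ null set and contains no $\Pi^1_1$-random sequence.

For the converse we use the following observation. Let $W_y$ be uniformly higher effectively open sets. If $X\in W_y$ and $\mu(W_y)\le2^{-c}$, then
\begin{equation}\label{eq:compress}
\liminf_n\,\bigl[\,n-\hC(X\rs n\mid y)\,\bigr]\ge c-2\log c-O(1),
\end{equation}
with a constant that depends only on the family. Indeed, consider the strings of length $n$ that extend one of the strings generating $W_y$. They form a uniformly $\Pi^1_1$ set with at most $2^{n-c}$ elements, and this set contains $X\rs n$ for all large $n$. Describe its elements as in the proof of Theorem~\ref{sparse}.

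If $X$ is not $\Pi^1_1$-random, apply~\eqref{eq:compress} to the sets of Lemma~\ref{cover}, with $y=(k,j)$. For every $c$, its assumptions hold for all large $k$ and, given $k$, for all large $j$. Thus $d_3(X)=\infty$, and so $d_r(X)=\infty$.
\end{proof}

%=========================================
\section{Two limits are not enough}
\label{sec:two}
%=========================================

The three limits played different roles in this proof. The outer one made $\varepsilon_k$ small, the middle one put $X$ into $W_{k,j}$, and the inner one made the prefix long enough to witness this. One might hope to merge two of them. This cannot be done.

\begin{theorem}\label{two}
\textup{(a)} There is a sequence $X$ with $d_2(X)\le1$ that is not $\Pi^1_1$-random.

\textup{(b)} There is a sequence $X$ with $d_1(X)\le1$ and $d_2(X)=\infty$.
\end{theorem}

We take the leftmost path in a tree of conditions of positive measure. Constructions of this general kind are used in~\cite{bgm,gm} to separate other notions from $\Pi^1_1$-randomness.

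\begin{proof}
(a) Let $Q$ be the set of pairs $(k,x)$ with $\hC(x|k)\ge|x|-1$. Let $S_k$ be the set of sequences that have infinitely many prefixes $x$ with $(k,x)\in Q$. Let $S$ be the set of sequences that belong to infinitely many $S_k$. Then $S=\{Z\mid d_2(Z)\le1\}$, and $\mu(S)\ge1/2$.

A \emph{condition} is a triple $p=(I,E,y)$, where $I$ is a finite set of numbers, $E$ is a finite set of pairs, and $y$ is a string. Put
$$
[p]=S\cap\bigcap_{k\in I}S_k\cap[y]\quad\text{if }E\subseteq Q,\qquad [p]=\varnothing\quad\text{otherwise}.
$$

\emph{Approximations.}
The complement of $Q$ is $\Pi^1_1$, so a pair is outside $Q$ if and only if the corresponding computable tree is well-founded. For a computable $\alpha$, let $Q^\alpha$ consist of all pairs except those whose tree is well-founded of rank less than $\alpha$. Using $Q^\alpha$ in place of $Q$, we get uniformly $\Delta^1_1$ sets $S_k^\alpha$, $S^\alpha$ and $[p]^\alpha$. They decrease with $\alpha$ and contain $S_k$, $S$ and $[p]$ respectively. We claim that for every $\Delta^1_1$ set $F$,
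\begin{equation}\label{eq:reflect}
\mu(F\cap[p])=0\quad\Longrightarrow\quad\mu(F\cap[p]^\alpha)=0\ \text{ for some }\alpha<\ck .
\end{equation}
We use Spector's boundedness theorem~\cite{sacks}: the ranks of a family of well-founded computable trees that is $\Delta^1_1$ relative to $Z$ are bounded below $\omega_1^Z$, and the same holds for families of notations.

Suppose $Z\notin S$. For all large $k$ there is $N(k)$ such that $(k,Z\rs n)\notin Q$ for $n\ge N(k)$. By uniformization we may take $N$ to be $\Delta^1_1$ relative to $Z$. By boundedness, all these pairs are outside one $Q^\alpha$, and $\alpha$ can be taken computable if $\omega_1^Z=\ck$. In that case $Z\notin S^\alpha$. The same argument applies to each $S_k$. So $\bigcap_\alpha[p]^\alpha$ differs from $[p]$ by a null set. If $\mu(F\cap[p])=0$, then for every $i$ there is a computable $\alpha$ with $\mu(F\cap[p]^\alpha)<2^{-i}$. By uniformization and boundedness one $\alpha$ serves all $i$. This proves~\eqref{eq:reflect}.

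\medskip
\emph{The tree.}
We computably assign a condition $p_\sigma$ to every node $\sigma$, starting with $p_\Lambda=(\varnothing,\varnothing,\Lambda)$. Let $p_\sigma=(I,E,y)$.
\begin{itemize}
\item If $|\sigma|$ is even, the child $\sigma i$ gets the condition $(I\cup\{|\sigma|+i\},E,y)$.
\item If $|\sigma|$ is odd, list all sets $E_0,E_1,\ldots$ of the form $\{(k,x_k)\mid k\in I\}$, where the $x_k$ are proper extensions of $y$. For each $l$, list the strings $y'$ of length $l+\max_k|x_k|$ that extend all the $x_k$ from $E_l$. The children of $\sigma$ get the resulting conditions $(I,E\cup E_l,y')$, in this order.
\end{itemize}
In both cases $[p_\sigma]=\bigcup_i[p_{\sigma i}]$, and $[p_{\sigma i}]^\alpha\subseteq[p_\sigma]^\alpha$ for all $\alpha$.

Start at the root, and always move to the first child whose set $[p_{\sigma i}]$ has positive measure. The strings $y$ along this \emph{main path} converge to a sequence $X$. The sets $E$ along it are contained in $Q$. Infinitely many numbers $k$ enter $I$, and for each of them $X$ gets infinitely many prefixes $x$ with $(k,x)\in Q$. So $X\in S$, and indeed $X\in[p_\sigma]$ for every $\sigma$ on the main path. It remains to show that $X$ is not $\Pi^1_1$-random.

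\medskip
\emph{Visited nodes.}
Let $\delta(\sigma)$ be the least computable $\alpha$ such that $[p_\sigma]^\alpha$ is null, or $\infty$ if there is none. Let $a(\sigma)$ be the maximum of $\delta$ over the finitely many earlier siblings of $\sigma$ and of its ancestors, or $0$ if there are none. Informally, a search for the main path arrives at $\sigma$ at time $a(\sigma)$ and leaves it at time $\delta(\sigma)$. Call $\sigma$ \emph{visited} if $a(\sigma)<\delta(\sigma)$, and in this case put
$$
D_\sigma=[p_\sigma]^{a(\sigma)} .
$$
This set has positive measure. Along a path, $a$ does not decrease and $\delta$ does not increase. So the visited nodes form a tree, and the sets $D_\sigma$ decrease along it.

The relation ``$\sigma$ is visited and $Z\in D_\sigma$'' is $\Pi^1_1$. Indeed, it asserts the existence of a notation for an ordinal $\alpha$ such that $a(\sigma)=\alpha$, $\mu([p_\sigma]^\alpha)>0$ and $Z\in[p_\sigma]^\alpha$, and these three statements are $\Delta^1_1$ uniformly in the notation. Hence the set
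$$
P=\{Z\mid\text{for every $m$ there is a visited $\sigma$ of length $m$ with }Z\in D_\sigma\}
$$
is $\Pi^1_1$. By~\eqref{eq:reflect} all nodes of the main path are visited, so $X\in P$.

We will prove that $\mu(P\cap S)=0$. This suffices. Indeed, if $\omega_1^X=\ck$, then the well-founded tree witnessing $X\in P$ has computable rank, so $X$ belongs to a $\Delta^1_1$ set $F\subseteq P$. By~\eqref{eq:reflect} some $F\cap S^\alpha$ is a $\Delta^1_1$ null set, and it contains $X$.

For $Z\in P$, the visited nodes $\sigma$ with $Z\in D_\sigma$ form an infinite tree. By K\"onig's lemma this tree has an infinite path or a node with infinitely many children. We show that each possibility occurs only for a null set of $Z\in S$.

\medskip
\emph{Infinite paths.}
For an infinite path $\pi$ of visited nodes, let $\gamma(\pi)=\sup_m(a(\pi\rs m)+1)\le\ck$. Suppose that two such paths $\pi$ and $\pi'$ pass through $\sigma i$ and $\sigma i'$ with $i<i'$. Then
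$$
\gamma(\pi)\le\delta(\sigma i)\le a(\sigma i')<\gamma(\pi').
$$
So $\gamma$ is injective, and there are only countably many such paths. Each of them determines at most one $Z$, since the strings $y$ along it grow in length.

\medskip
\emph{Infinite branching.}
Fix $\sigma$, and suppose that $Z\in D_{\sigma i}$ for infinitely many visited children $\sigma i$. Since $a(\sigma i')\ge\delta(\sigma i)$ for $i'>i$, all the ordinals $\delta(\sigma i)$ are computable, and
\begin{equation}\label{eq:late}
Z\in[p_\sigma]^{\delta(\sigma i)}\quad\text{for every }i.
\end{equation}
The set $N_\sigma=\bigcup_i[p_{\sigma i}]^{\delta(\sigma i)}$ is null by the definition of $\delta$.

Let $|\sigma|$ be even. If $Z\in S$, then $Z\in S_{|\sigma|+i}$ for some $i$. Together with~\eqref{eq:late} this gives $Z\in N_\sigma$.

Let $|\sigma|$ be odd. Call a visited child $\sigma i$ with condition $(I,E\cup E_l,y')$ \emph{refuted} if $E_l\not\subseteq Q^{\delta(\sigma i)}$. After a refuted child, no later child with the same $l$ is visited, since its set is already empty at the time of arrival. So there is at most one refuted child for each $l$, and the intervals $[y']$ of the refuted children have total measure at most $\sum_l2^{-l}$. By the Borel--Cantelli lemma, almost every sequence belongs to only finitely many of them. On the other hand, if $Z\in D_{\sigma i}$ for a visited child that is not refuted, then by~\eqref{eq:late}
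$$
Z\in[p_\sigma]^{\delta(\sigma i)}\cap[y']=[p_{\sigma i}]^{\delta(\sigma i)}\subseteq N_\sigma .
$$
There are countably many nodes $\sigma$, so $\mu(P\cap S)=0$ and (a) is proved.

\medskip
(b) Repeat the construction with $Q=\{(k,x)\mid\hC(x)\ge|x|-1\}$, so that all the $S_k$ coincide with $S=\{Z\mid d_1(Z)\le1\}$. Start from the condition $(\{0\},\varnothing,\Lambda)$, and use the rule for odd lengths at every node. We get a sequence $X$ with $d_1(X)\le1$.

Let $y_\sigma$ be the string in $p_\sigma$, and let $W_m$ be the union of the intervals $[y_\sigma]$ over the visited nodes $\sigma$ of length $m$. These sets are uniformly higher effectively open, decrease with $m$, and contain $X$. We claim that their intersection is null.

For $Z$ in the intersection, apply K\"onig's lemma to the tree of visited nodes $\sigma$ with $Z\in[y_\sigma]$. Infinite paths again account for countably many $Z$. Suppose that $Z\in[y_{\sigma i}]$ for infinitely many visited children of some $\sigma$. If one of these children $\sigma i$ is not refuted, then $[p_\sigma]^{\delta(\sigma i)}\cap[y_{\sigma i}]$ is null. Hence no later visited child has a string extending $y_{\sigma i}$. But only finitely many children have shorter strings, a contradiction. So all these children are refuted, and the Borel--Cantelli lemma applies as before.

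Thus $\mu(W_m)\to0$, and~\eqref{eq:compress} with $y=m$ gives $d_2(X)=\infty$.
\end{proof}

\end{document}
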